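# A SHARP THRESHOLD FOR AFFINE COMPENSATION OF GAUSSIAN CLASSES UNDER NEAR-ISOMETRIC DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many exemplar-free class-incremental learners keep one mean and one covariance per class, and recent work updates all of them with a single affine map. We determine when this works for identity-covariance Gaussian classes in $\mathbb R^d$, under any nonlinear drift that changes distances by a factor of at most $e^{\varepsilon}$. Two laws hold to leading order as $\varepsilon\to0$, with angles capped at $\pi/2$. First, given $n\gg d$ feature pairs from one current class, with $\varepsilon\log\log n\ll1$, the minimax error for an old mean at distance $R\ge1$ is $R\sin(2\varepsilon\log R)$. An affine map attains it. Second, the worst-case distance left between the true means of two classes at distance $1\le R\le\sqrt d$ is $R\cos(\varepsilon\log(d/R^2))$. For well-separated classes at comparable distances $d^{o(1)}$, we obtain a sharp threshold at $\varepsilon\log d=\pi/2$. Below it, a shared affine map fitted within classes gives vanishing error among old classes. Above it, an exactly invertible drift can give such classes identical means and covariances. We also bound the errors of recursive compensation over any number of tasks, for non-collapsed classes satisfying a Poincaré inequality.

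## 1 INTRODUCTION

An exemplar-free class-incremental learner cannot revisit old images after its encoder changes. If it classifies with stored means and covariances, two things must go right. It must infer the new moments of old classes from current data, and those moments must still distinguish the classes.

Anonymous (2027) report that one least-squares affine map largely matches more elaborate statistics updates. Their learner, ReFAC, lets features change nonlinearly while training a decoder to recover the previous features. They argue that moments are easier to align than individual features. Their error bounds, however, contain a discrepancy that depends on the unobserved response of old classes to the update. This leaves open whether recoverability itself makes an affine map accurate, and whether it protects recognition.

We answer both questions in a model where recoverability is quantified by distortion: neither the drift nor its inverse stretches any distance by more than $e^\varepsilon$. Such a drift may be far from affine at individual points.

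The answers come from three length scales. A unit Gaussian class has width $1$ in each direction, lies at distance $R$ from another class, and has radius $\sqrt d$. A drift can turn a direction by about $2\varepsilon$ per unit of logarithmic scale. Turning between scales $1$ and $R$ can be hidden from current data, and causes compensation error. Turning between scales $R$ and $\sqrt d$ can differ from sample to sample, and cancels in the class means. The two angles sum to $\varepsilon\log d$.

We prove four results. The first three concern identity-covariance Gaussian classes and small $\varepsilon$.

- **Compensation.** If all means lie within distance $R\ge1$, one affine map transports them with error $O(\varepsilon R\log 2R)$, independently of dimension. With one current class, a shrunken version is asymptotically minimax among all rules, including nonlinear and class-dependent ones (Theorem 1).
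- **Retention.** We find the worst-case separation left between exact class means, including the leading constant (Theorem 2).
- **Recognition.** For well-separated classes at comparable distances $d^{o(1)}$, affine compensation succeeds when $\varepsilon\log d$ stays below $\pi/2$. Above $\pi/2$, even moments recomputed from unlimited old data can fail completely (Theorem 3).
- **Recursion.** Under Poincaré and non-collapse assumptions, moment errors are controlled by total distortion, with no further dependence on the number of tasks. Arbitrarily small steps can nevertheless exchange two labels (Theorem 4).

## 2 Related Work

**Compensation for feature drift.** Existing updates use local displacements (Yu et al., 2020), learned maps (Gomez-Villa et al., 2024; Rypeść et al., 2024), or closed-form projections (He et al., 2025). Xu & Krawczyk (2026) bound changes in Mahalanobis scores in terms of given moment errors. Anonymous (2027) bound moment errors through a cross-class response discrepancy. We derive moment accuracy and recognition from a distortion bound on the drift, and prove matching converses in the Gaussian model.

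**Rigidity of near-isometries.** The study of maps with small strain goes back to John (1961); see Benyamini & Lindenstrauss (2000, Chapter 14). Kalton (2003) showed that on the unit ball such maps lie within $O(\varepsilon\log d)$ of an isometry. An example of Matoušková (2002) shows that the logarithm is needed. These results concern the worst point of a ball. At the radius of a Gaussian class they allow errors of order $\varepsilon\sqrt d\log d$, which can far exceed the class separation. Buchholz & Schölkopf (2024) apply rigidity to representation learning, with dimension-dependent constants.

**Spirals.** Logarithmic spirals have the extremal turning rate in the plane (Gutlyanskiĭ & Martio, 2001; see also Astala et al., 2015). They appear in higher dimensions as slow twists (Damelin & Fefferman, 2014). Our Lemma 1 follows John's approach, and Lemma 2 is a first-order, dimension-free form of the planar rate. Our main construction twists around a curved surface near which the Gaussian measure concentrates. It therefore acts on almost an entire class.

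## 3 Analysis

We first fix the model. We then study compensation error and retained separation, and combine them into the recognition threshold.

### 3.1 Learning Setup and Recoverable Drift

Before the update, class $c$ has features $z=\mu_c+g$, where $g\sim N(0,I_d)$ and $d\ge2$. A common nonsingular covariance reduces to this case when distances are measured after whitening. The means are known, and all old and current means lie within distance $R\ge1$ of one another.

After the update the features are $F(z)$, where $F$ belongs to
$$
\mathcal F_\varepsilon=\{F:\mathbb R^d\to\mathbb R^d:\ e^{-\varepsilon}|x-y|\le|F(x)-F(y)|\le e^{\varepsilon}|x-y|\ \text{ for all }x,y\}.
$$
Every such map is onto, since its image is closed and, by invariance of domain, open. Its inverse is an exact decoder and also lies in $\mathcal F_\varepsilon$. The new class means are $m_c=\mathbb EF(\mu_c+g)$.

Throughout, distortions are at most a small absolute constant. The constants $C$ and those in $O(\cdot)$ are absolute unless stated otherwise, and $\|\cdot\|$ is the operator norm.

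Let the current classes have weights $p_j$, and put $\bar\mu=\sum_jp_j\mu_j$ and $\bar m=\sum_jp_jm_j$. A shared slope $W$ gives the update
$$
\widehat m_c=\bar m+W(\mu_c-\bar\mu),\qquad \widehat\Sigma_c=WW^\top. \tag{1}
$$
We consider two population least-squares slopes. The *pooled fit* $W_{\rm p}$ regresses $F(z)$ on $z$ over the whole current task. It is the large-sample limit of the ReFAC update. The *within-class fit* centers each class first:
$$
W_{\rm w}=\sum_jp_jJ(\mu_j),\qquad J(x)=\mathbb E[F(x+g)g^\top].
$$

### 3.2 Accuracy of a Shared Affine Map

Write $\alpha(R)=\min\{\pi/2,\,2\varepsilon\log R\}$.

**Theorem 1 (Compensation law).**

*(a) For every $F\in\mathcal F_\varepsilon$ and every class $c$, Equation 1 satisfies*
$$
|\widehat m_c-m_c|\le
\begin{cases}
C\varepsilon R\log(2R)&\text{if }W=W_{\rm w},\\
R\,(\sin\alpha(R)+C\varepsilon^{1/3})&\text{if }W=\cos\alpha(R)\,W_{\rm w}.
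\end{cases}
$$

*(b) Suppose there are at most $d-1$ current classes, and $\mu_c$ has distance $R_\perp\ge1$ from the affine hull of their means. For every estimator based on $n\ge3$ current pairs $(z,F(z))$,*
$$
\sup_{F\in\mathcal F_\varepsilon}\mathbb E|\widehat m_c-m_c|\ge R_\perp\big(\sin\alpha(R_\perp)-C\varepsilon^{1/3}-\varepsilon\log\log n\big).
$$

*(c) For one current class and an old class at distance $R$, the minimax expected error is*
$$
R\Big(\sin\alpha(R)+O\big(\varepsilon^{1/3}+\varepsilon\log\log n+\sqrt{d/n}\big)\Big),
$$
*and a shared affine estimator attains this value.*

*Proof sketch.* The fitted slope averages chords of $F$ of length one. A difference of class means averages chords of length about $R$. Corresponding chords differ in direction by at most about $2\varepsilon\log R$. Conversely, two opposite spirals that begin just outside the current sample produce identical data. Appendices A and B give the details. □

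**Implication for low-order memory.** The drift $F(x)_i=x_i+\varepsilon|x_i|/2$ leaves every affine map a root-mean-square residual at least of order $\varepsilon\sqrt d$ on $N(0,I)$. The bound in part (a) contains no $d$. This quantifies how much easier means are to align than individual features.

**Centering within classes.** The pooled fit has mean error $O(\varepsilon R^2\log2R)$, and there are examples with error $\varepsilon R^2/11+O(\varepsilon R)$ (Appendix B.3). It can therefore incur constant relative error when $R$ is of order $1/\varepsilon$. The within-class fit has vanishing relative error up to $R=e^{o(1/\varepsilon)}$.

### 3.3 Separation Retained by Exact Moments

We now give the learner the true moments after the drift.

**Theorem 2 (Retention law).** *Let two classes have means at distance $R\in[1,\sqrt d]$, and set $\beta=\varepsilon\log(d/R^2)$. Then*
$$
\inf_{F\in\mathcal F_\varepsilon}|m_1-m_2|=R\big(\cos\min\{\beta,\pi/2\}+O(\varepsilon^{1/3})\big).
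$$
*If $\beta\ge\pi/2+C\sqrt\varepsilon$, some $F\in\mathcal F_\varepsilon$ gives the classes exactly the same mean and covariance, while $\mathbb E|F(z)-z|^2\le CR^2$ on each class.*

*Proof sketch.* At scale $\sqrt d$, chords in the separating direction nearly agree across the class. At scale $R$ they lie within angle about $\beta$ of this common direction, so their average keeps a fraction $\cos\beta$. For the converse, we turn the separating direction into the normal of a curved hypersurface. This normal has nearly unit length on typical samples, but mean zero. Sign symmetries keep the two covariances equal. Appendix C gives the construction. □

**Implication for feature learning.** The uncapped angles in the two laws satisfy
$$
2\varepsilon\log R+\varepsilon\log(d/R^2)=\varepsilon\log d.
$$
Tightening classes relative to their distances thus protects their separation but makes compensation harder. For every $1\le R\le\sqrt d$, the leading terms of the two laws coincide at $\varepsilon\log d=\pi/2$.

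Theorem 2 also applies to the inverse drift. Turning two classes with equal moments into unit Gaussians at distance $R$ requires $\beta\ge\pi/2-O(\varepsilon^{1/3})$. Hence, to leading order, any distortion budget that permits learning such a distinction also permits erasing one.

### 3.4 The Threshold for Recognition

Consider $N$ old classes with minimum mutual distance $\Delta$. Call a sequence of configurations *regular* if, as $d\to\infty$,
$$
\Delta\to\infty,\qquad \log N=o(\Delta^2),\qquad R/\Delta\text{ is bounded},\qquad R=d^{o(1)}.
$$
Without drift, the error exponent of the closest pair is $\Delta^2/8$.

**Theorem 3 (Sharp threshold).** *Let $d\to\infty$ and $\varepsilon\log d\to\theta<\infty$.*

*(a) Suppose $\theta<\pi/2$ and the configurations are regular. Uniformly over $F\in\mathcal F_\varepsilon$, Mahalanobis classification among old classes using Equation 1 with $W_{\rm w}$ has error at most*
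$$
\exp\big(-(\cos^2\theta-o(1))\Delta^2/8\big).
$$
*The covariance errors are at most $\sin^2\theta+o(1)$ in operator norm. Both conclusions hold for $W_{\rm p}$ if also $\varepsilon R\log R\to0$.*

*(b) Suppose $\theta>\pi/2$. Fix $k\ge1$ and let $\Delta\to\infty$ with $\Delta=d^{o(1)}$. There are regular configurations of $2^k$ old classes and, for all large $d$, drifts in $\mathcal F_\varepsilon$ after which these classes have identical means and covariances. Every score determined by a class's exact mean and covariance then ties across all of them.*

*Proof sketch.* Below the threshold, the smallest singular value of the fitted slope is at least $\cos\theta-o(1)$. Theorem 1 and Gaussian concentration then control the classifier. Above it, we take a product of the maps from Theorem 2. Appendix D gives the proof. □

**Implication for drift diagnostics.** In part (b), the decoder is exact and the mean squared feature displacement is only $d^{o(1)}$, against a total variance of order $d$. By Theorem 1, the compensated means also have error $o(\Delta)$. Thus perfect recovery, small relative drift and accurate mean transport together do not guarantee recognition.

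## 4 Recursive Updates

We next allow non-Gaussian classes with different covariances. At step $t$, let $F_t\in\mathcal F_{\varepsilon_t}$. Fit a population least-squares affine map on a distribution $P_t$ of preceding features, and apply it to the stored moments. Let $Q_t$ be the true law of an old class after step $t$. Its memory starts from the exact moments of $Q_0$.

**Theorem 4 (Any number of tasks).**

*(a) Let $K,R\ge1$. Assume that at every step:*

- *$\operatorname{Cov}(P_t)\succeq K^{-2}I$;*
- *both $P_t$ and $Q_{t-1}$ satisfy the Poincaré inequality $\operatorname{Var}\phi\le K^2\mathbb E|\nabla\phi|^2$;*
- *their 1-Wasserstein distance is at most $R$.*

*Put $\Theta=\log(dKR)\sum_{t\le T}\varepsilon_t$. After $T$ steps,*
$$
|\widehat m-m|\le R(e^{CK^2\Theta}-1),\qquad
\|\widehat\Sigma-\Sigma\|\le CK^2(e^{CK^2\Theta}-1).
$$

*(b) Start from $N(\pm\frac R2e_0,I_d)$, where $e_0$ is a unit vector, $R\to\infty$ and $R=d^{o(1)}$. Fit each step on the current image of $N(0,I_d)$. There are drifts with arbitrarily small $\max_t\varepsilon_t$ and $\log d\sum_t\varepsilon_t\to\pi$ for which the recursive Mahalanobis classifier has accuracy tending to zero. A linear classifier on the same final features has accuracy tending to one.*

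*Proof sketch.* For (a), each drift is close to an affine map plus a remainder with Lipschitz constant $O(\varepsilon_t\log(dKR))$. For (b), we continue the twist of Theorem 2 through a half turn in small steps. The classes exchange sides while every fitted slope stays diagonal and positive. Appendix E gives both proofs. □

## 5 Conclusion

For identity-covariance Gaussian classes under near-isometric drift, an affine map is asymptotically minimax for transferring a mean from one current class. For regular configurations, it preserves old-class recognition up to the same distortion at which exact moments can fail. Nonlinear estimates of those moments cannot raise this threshold.

**Limitations.** The sharp constants concern common-covariance Gaussian classes and a single fit. For recursion we prove bounds without a sharp constant. The distortion assumption is global, is not enforced by ReFAC, and makes new features a function of old ones. The threshold is a worst-case statement whose error terms decay slowly in $\log d$, so it is not a numerical prediction for small encoders. We report no experiments.

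## AI USE STATEMENT

An AI system produced this paper and its proofs. The proofs have not been machine-checked.

## A Chords of a Recoverable Drift

**Standard facts.** If $\phi$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\operatorname{Var}\phi(g)\le L^2$ and $\Pr(\phi(g)-\mathbb E\phi(g)\ge t)\le e^{-t^2/(2L^2)}$ for $t\ge0$ (Boucheron et al., 2013).

Write $\operatorname{sym}A=(A+A^\top)/2$. Say that a Lipschitz vector field $V$ has *strain at most $\lambda$* if $\|\operatorname{sym}\nabla V\|\le\lambda$ almost everywhere. Mollifying and integrating along segments gives $|\langle V(x)-V(y),x-y\rangle|\le\lambda|x-y|^2$. By Grönwall's inequality, its time-$\tau$ flow lies in $\mathcal F_{\lambda\tau}$. We also use
$$
\|\operatorname{sym}(ba^\top)\|=\tfrac12(|a||b|+|\langle a,b\rangle|). \tag{2}
$$

For $F\in\mathcal F_\varepsilon$, a unit vector $v$ and $s>0$, define the chord
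$$
D_s(x,v)=\frac{F(x+sv)-F(x)}s .
$$
Its norm is $1+O(\varepsilon)$.

**Lemma 1.** *We have $\|J(x)\|\le e^\varepsilon$ and*
$$
|D_s(x,v)-D_t(y,v)|\le C\varepsilon\log\frac{|x-y|+s+t}{\min\{s,t\}}, \tag{3}
$$
$$
|J(x)v-\mathbb ED_1(x+g,v)|\le C\varepsilon. \tag{4}
$$

*Proof.* The function
$$
\Lambda(Z)=\tfrac12|Z-F(x+h)|^2+\tfrac12|Z-F(x-h)|^2-|Z-F(x)|^2
$$
is affine, with gradient $2F(x)-F(x+h)-F(x-h)$. If $|Z-F(x)|=|h|$, surjectivity gives $Z=F(z)$ with $|z-x|\le2|h|$. Comparing distances with their preimages yields $\Lambda(Z)=|h|^2+O(\varepsilon|h|^2)$. Taking two antipodal points along the gradient gives
$$
|F(x+h)+F(x-h)-2F(x)|\le C\varepsilon|h|. \tag{5}
$$

Apply Equation 5 to both diagonals of the parallelogram with vertices $x,\ x+sv,\ y+sv,\ y$. This gives $|D_s(x,v)-D_s(y,v)|\le C\varepsilon$ when $|x-y|\le s$.

Next, $u(t)=F(x+tv)-F(x)-tD_s(x,v)$ vanishes at $0$ and $s$. Let $t_*$ maximize $|u|$ on $[0,s]$, and reflect the nearer endpoint about $t_*$. Equation 5 gives $2|u(t_*)|\le|u(t_*)|+C\varepsilon s$. Hence $|D_t(x,v)-D_s(x,v)|\le C\varepsilon$ for $t\in[s/2,s]$. To obtain Equation 3, enlarge both chords by factors of at most two until they have length $|x-y|+s+t$, and then change the base point.

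Finally, write $g=g_\perp+\tau v$ with $g_\perp\perp v$. Then
$$
J(x)v=\mathbb E\Big[\tau^2\,\frac{F(x+g_\perp+\tau v)-F(x+g_\perp)}{\tau}\Big],
$$
so $|J(x)v|\le e^\varepsilon$. By Equation 3, both the quotient and $D_1(x+g,v)$ lie within $C\varepsilon(1+|\log|\tau||)$ of $D_1(x+g_\perp,v)$. The last vector is independent of $\tau$, and Equation 4 follows. □

**Lemma 2 (Turning rate).** *For $0<s\le S$,*
$$
\angle\big(D_s(x,v),D_S(x,v)\big)\le2\varepsilon\log(S/s)+C\varepsilon^{1/3}.
$$

*Proof.* Let $\ell=\lfloor\varepsilon^{-1/3}\rfloor$. We first show that the angle is at most $2\varepsilon\ell+C\varepsilon$ when $S/s=e^\ell$. Translate and rescale so that $x=F(x)=0$ and $S=1$.

*Reduction to a plane.* Let $a=F(v)/|F(v)|$. Choose a unit vector $b\perp a$ with $F(sv)\in\operatorname{span}(a,b)$ and $\langle F(sv),b\rangle\ge0$. By polarization, $F$ preserves inner products on the ball of radius two up to $O(\varepsilon)$. Thus $F^{-1}(b)$ lies within $O(\varepsilon)$ of a unit vector $w\perp v$, and $F(w)=b+O(\varepsilon)$.

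On $E=\operatorname{span}(v,w)$, let $U$ be the linear isometry with $Uv=a$ and $Uw=b$. Set $r=F-U$ and $u=U^\top r:E\to E$. Join two points $x,y$ of the unit disc by segments parallel to $v$ and $w$. Comparing their chords with $D_1(0,v)$ and $D_1(0,w)$ through Equation 3 gives
$$
|r(y)-r(x)|\le C\varepsilon|h|\log(10/|h|),\qquad h=y-x.
$$
Also,
$$
|F(y)-F(x)|^2=|h|^2+2\langle u(y)-u(x),h\rangle+|r(y)-r(x)|^2.
$$
Therefore, whenever $|h|\ge e^{-2\ell}$,
$$
|\langle u(y)-u(x),h\rangle|\le\varepsilon'|h|^2,\qquad \varepsilon'=\varepsilon+C\varepsilon^2\ell^2. \tag{6}
$$

*Average rotation on circles.* Put $v_\phi=v\cos\phi+w\sin\phi$ and
$$
\omega(\rho)=\frac1{2\pi\rho}\int_0^{2\pi}\langle u(\rho v_\phi),v_{\phi+\pi/2}\rangle\,d\phi.
$$
Let $\tau=1/\ell$ and $s\le\rho<\rho'=\rho e^\tau\le1$. Take $x=\rho v_\phi$ and $y_\pm=\rho'v_{\phi\pm\tau}$. Let $A_\pm$ be the average over $\phi$ of $\langle u(y_\pm)-u(x),y_\pm-x\rangle$. The radial terms cancel in the difference, giving
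$$
A_+-A_-=2\rho\rho'\sin\tau\,\big(\omega(\rho')-\omega(\rho)\big).
$$
Moreover, $|y_\pm-x|^2=2\rho\rho'(\cosh\tau-\cos\tau)$ and $|y_\pm-x|\ge e^{-\ell}/\ell\ge e^{-2\ell}$. By Equation 6,
$$
|\omega(\rho')-\omega(\rho)|\le2\varepsilon'\frac{\cosh\tau-\cos\tau}{\sin\tau}\le2\varepsilon'\tau(1+C\tau^2).
$$
Summing $\ell^2$ steps and using $\varepsilon\ell^3\le1$ yields
$$
|\omega(1)-\omega(s)|\le2\varepsilon\ell+C\varepsilon. \tag{7}
$$

*Return to chords.* For $\rho\in\{s,1\}$, the same two-segment argument at scale $\rho$ gives
$$
u(\rho v_\phi)=u(\rho v)\cos\phi+u(\rho w)\sin\phi+O(\varepsilon\rho).
$$
Hence $2\rho\,\omega(\rho)=\langle u(\rho v),w\rangle-\langle u(\rho w),v\rangle+O(\varepsilon\rho)$. Equation 6 on the three sides of the triangle $0,\rho v,\rho w$ shows that the sum of these two inner products is $O(\varepsilon\rho)$. Consequently,
$$
\omega(\rho)=\langle D_\rho(0,v),b\rangle+O(\varepsilon).
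$$
This inner product vanishes at $\rho=1$, so Equation 7 gives $\langle D_s(0,v),b\rangle\le2\varepsilon\ell+C\varepsilon$. The desired angle is $O(\varepsilon\ell)$ by Equation 3, so it differs from its sine by $O(\varepsilon^3\ell^3)=O(\varepsilon^2)$. Since $|D_s|\ge e^{-\varepsilon}$, the claim follows.

*General scales.* We may assume $2\varepsilon\log(S/s)\le\pi$. Divide the logarithmic range into at most $\pi/(2\varepsilon\ell)$ blocks of length $\ell$ and one shorter block. Equation 3 bounds the last angle by $C\varepsilon\ell$. The total is at most $2\varepsilon\log(S/s)+C/\ell+C\varepsilon\ell$. □

## B Proof of Theorem 1

### B.1 Upper Bounds

Fix current classes $j,j'$ and write $\mu_c-\mu_j=tv$, with $|v|=1$ and $0<t\le R$. The case $t=0$ is trivial. We have $m_c-m_j=t\,\mathbb ED_t(\mu_j+g,v)$. Lemma 1 and $t\log(3R/t)\le CR$ give, for $\lambda\in[0,1]$,
$$
m_c-m_j-\lambda J(\mu_{j'})(\mu_c-\mu_j)
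=t\,\mathbb E\big[D_R(\mu_{j'}+g,v)-\lambda D_1(\mu_{j'}+g,v)\big]+O(\varepsilon R).
$$
For $\lambda=1$, Equation 3 bounds the bracket by $C\varepsilon\log(2R)$.

Now let $\lambda=\cos\alpha$, where $\alpha=\alpha(R)$. Unit vectors $a,b$ at angle at most $\alpha$ satisfy $|a-b\cos\alpha|\le\sin\alpha$. If $\alpha<\pi/2$, Lemma 2 therefore bounds the bracket by $\sin\alpha+C\varepsilon^{1/3}$. If $\alpha=\pi/2$, its norm is at most $e^\varepsilon$. Averaging over $j,j'$ with weights $p_jp_{j'}$ proves (a).

For the upper bound in (c), write the current samples as $\mu_j+g_i$, with outputs $y_i$. Replace $m_j$ by $\bar y$ and $J(\mu_j)$ by $\widehat J=n^{-1}\sum_i(y_i-\bar y)g_i^\top$. For a unit vector $v$,
$$
\widehat Jv=\frac1n\sum_i(y_i-m_j)\langle g_i,v\rangle-(\bar y-m_j)\langle\bar g,v\rangle.
$$
Since $|y_i-m_j|\le e^\varepsilon(|g_i|+\sqrt d)$, second-moment bounds give
$$
\mathbb E|\bar y-m_j|+\mathbb E|\widehat Jv-J(\mu_j)v|\le C\sqrt{d/n}.
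$$
Sampling thus adds at most $CR\sqrt{d/n}$ to the bound in (a).

### B.2 Lower Bound

Choose orthonormal coordinates and an origin so that $\mu_c=R_\perp e_1$ and the first two coordinates of every current mean vanish. Put
$$
r=\sqrt{x_1^2+x_2^2},\qquad r_0=\sqrt{2\log(n/\varepsilon)},\qquad
\psi(r)=\min\{\pi/2,\,2\varepsilon\log_+(r/r_0)\}.
$$
Let $F_\pm$ rotate these two coordinates by $\pm\psi(r)$. They are the time-one flows of $\pm\psi(r)(-x_2,x_1)$. By Equation 2, the strain is $r\psi'(r)/2\le\varepsilon$, so $F_\pm\in\mathcal F_\varepsilon$.

With probability at least $1-ne^{-r_0^2/2}=1-\varepsilon$, every sample has $r\le r_0$. The two drifts then give identical data. The larger of their two risks is therefore at least $(1-\varepsilon)|m_c^+-m_c^-|/2$.

Since $\psi$ is $2\varepsilon$-Lipschitz, the second coordinate of $(m_c^+-m_c^-)/2$ equals
$$
\mathbb E[x_1\sin\psi(r)]=R_\perp\sin\psi(R_\perp)+O(\varepsilon R_\perp).
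$$
Finally, $\psi(R_\perp)\ge\alpha(R_\perp)-2\varepsilon\log r_0$ and $2\varepsilon\log r_0\le\varepsilon\log\log n+C\varepsilon^{1/3}$. This proves (b) and completes (c). □

### B.3 The Pooled Fit

Let $E_*=C\varepsilon R\log(2R)$, and let $S$ be the covariance of the current means. The residuals $r_j=m_j-\bar m-W_{\rm w}(\mu_j-\bar\mu)$ have norm at most $E_*$. The normal equations give
$$
W_{\rm p}-W_{\rm w}=\sum_jp_jr_j(\mu_j-\bar\mu)^\top(I+S)^{-1}.
$$
By Cauchy–Schwarz,
$$
\|W_{\rm p}-W_{\rm w}\|\le E_*\|S^{1/2}(I+S)^{-1}\|\le E_*/2. \tag{8}
$$
The pooled mean error is thus at most $E_*(1+R/2)$.

For the example, take $R\ge2$, equally weighted current means $\pm\frac R2e_1$ and $e_2$, and an old mean $\frac R2e_2$. The map $F(x)=x+2\varepsilon|x_1|e_2$ is the time-one flow of a field of strain $\varepsilon$. On the current task, $\operatorname{Cov}(x)$ is diagonal, $\operatorname{Var}x_2=11/9$, and $\operatorname{Cov}(|x_1|,x_2)=-R/9+O(1)$. Hence $(W_{\rm p})_{22}=1-2\varepsilon R/11+O(\varepsilon)$, and the old mean has error $\varepsilon R^2/11+O(\varepsilon R)$.

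## C Proof of Theorem 2

### C.1 Retained Separation

Let $0<s\le\sqrt d$ and suppose $\gamma=\varepsilon\log(d/s^2)\le\pi/2$. Fix $x$ and set $a=D_{\sqrt d}(x,v)$. Lemma 2 compares $D_s(x+\xi,v)$ with $D_{\sqrt d}(x+\xi,v)$. Equation 3 puts the latter within $C\varepsilon\log(2+|\xi|/\sqrt d)$ of $a$. Taking inner products with $a$ and averaging shows that every random $\xi$ with $\mathbb E|\xi|\le2\sqrt d$ satisfies
$$
|\mathbb ED_s(x+\xi,v)|\ge\cos\gamma-C\varepsilon^{1/3}. \tag{9}
$$
Taking $s=R$ and $\xi=g$ proves the lower bound for $\beta\le\pi/2$. For larger $\beta$ it is trivial. This argument does not use Gaussianity.

### C.2 A Twist That Erases the Separation

If $\beta\le\sqrt\varepsilon$, the identity gives the required upper bound. Assume $\beta>\sqrt\varepsilon$, and place the means at $\pm\frac R2e_0$. Divide the coordinates into $x_0$, blocks $y_1,\dots,y_M\in\mathbb R^3$ with $M=\lfloor(d-1)/3\rfloor$, and at most two unused coordinates.

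**The hypersurface.** On $\mathbb R^3$, consider $\operatorname{sgn}(y^1y^2y^3)\min_i|y^i|$. It is continuous, and it is linear with unit gradient on each cell cut out by the planes $y^i=0$ and $y^i=\pm y^j$. Convolve it with a smooth radial probability kernel of radius $\varepsilon$ to obtain $h$.

Then $h$ is odd in each coordinate, $|\nabla h|\le1$, and $\|\nabla^2h\|\le C/\varepsilon$. Moreover, $|\nabla h|=1$ outside a set of Gaussian measure $C\varepsilon$. Set
$$
H(y)=M^{-1/2}\sum_{j=1}^Mh(y_j),\qquad \nu=|\nabla H|^2\in[0,1].
$$
With expectations under the standard Gaussian,
$$
\mathbb EH=0,\qquad \mathbb EH^2\le1,\qquad \mathbb E(1-\nu)\le C\varepsilon,\qquad \|\nabla^2H\|\le\frac C{\varepsilon\sqrt d}.
$$

**The flow.** Put $r_0=R/\varepsilon$, $r_1=\varepsilon^3\sqrt d$ and $L=\log(r_1/r_0)$. For small $\varepsilon$,
$$
2\varepsilon L=\beta-8\varepsilon\log(1/\varepsilon)\ge\beta-\sqrt\varepsilon/2>0. \tag{10}
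$$
Let $\chi(r)$ equal $1$ for $r\le r_0$, equal $\log(r_1/r)/L$ on $[r_0,r_1]$, and vanish beyond $r_1$. With $r=(x_0^2+H^2)^{1/2}$, define
$$
V(x_0,y)=\chi(r)\,(-H,\ x_0\nabla H).
$$
Let $\Psi_\tau$ be its flow, which fixes the unused coordinates.

**Distortion.** With $a=(x_0,H\nabla H)$ and $b=(-H,x_0\nabla H)$,
$$
\nabla V=\chi\begin{pmatrix}0&-\nabla H^\top\\ \nabla H&x_0\nabla^2H\end{pmatrix}+\frac{\chi'(r)}r\,ba^\top .
$$
This is bounded, so $V$ is Lipschitz. The symmetric part of the first term has norm at most $r_1\|\nabla^2H\|\le C\varepsilon^2$. For the second term,
$$
|a||b|\le\tfrac12(|a|^2+|b|^2)=\tfrac12(1+\nu)r^2,\qquad
|\langle a,b\rangle|=(1-\nu)|x_0H|\le\tfrac12(1-\nu)r^2.
$$
Equation 2 and $|\chi'|\le1/(Lr)$ bound the strain by
$$
\lambda=\frac1{2L}+C\varepsilon^2. \tag{11}
$$
If $0\le\tau\le\min\{\pi,\beta-\sqrt\varepsilon\}$, Equation 10 gives
$$
\lambda\tau\le\frac{\varepsilon\tau}{\tau+\sqrt\varepsilon/2}+C\varepsilon^2\le\varepsilon.
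$$
Thus $\Psi_\tau\in\mathcal F_\varepsilon$ for all these times.

**Motion of the classes.** Along a trajectory, $\zeta=x_0+iH$ satisfies
$$
\dot\zeta=\chi\,\big(i\zeta-i(1-\nu)x_0\big).
$$
Both $|\dot\zeta|$ and $|\dot x|$ are at most $|\zeta|$. For $\tau\le\pi$, it follows that $|\zeta(\tau)|\le e^\pi|\zeta(0)|$ and $|\Psi_\tau(x)-x|\le C|\zeta(0)|$. On either class $\mathbb E|\zeta(0)|^2\le3R^2$, which proves the displacement bound.

If $|\zeta(0)|\le e^{-\pi}r_0$, then $\chi=1$ along the trajectory and $\nu$ changes by at most $Cr_0\|\nabla^2H\|\le C\varepsilon^2$. Integrate the equation for $\zeta$ in this case, and use the growth bound otherwise. In both cases,
$$
|\zeta(\tau)-e^{i\tau}\zeta(0)|\le C|\zeta(0)|\big(1-\nu(0)+\varepsilon^2+|\zeta(0)|/r_0\big).
$$
Cauchy–Schwarz now gives, on either class,
$$
\mathbb E|\zeta(\tau)-e^{i\tau}\zeta(0)|\le CR\sqrt\varepsilon. \tag{12}
$$

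**Exact symmetries.** Let $G$ be the group generated by flipping two signs within a block and by flipping unused coordinates. It preserves $H$ and both classes, and commutes with the flow. For any two distinct coordinates, some element of $G$ flips exactly one of them. Every coordinate other than $x_0$ is flipped by some element. Hence both image covariances are diagonal, and both image means lie on the $x_0$-axis.

Let $\sigma$ flip $x_0$ and the first coordinate of every block. It negates $H$, commutes with the flow, and exchanges the classes. Conjugation by $\sigma$ fixes diagonal matrices. The two covariances are therefore equal at every time, and the two means are opposite. By Equation 12,
$$
m_1-m_2=R\big(\cos\tau+O(\sqrt\varepsilon)\big)e_0.
$$
Taking $\tau=\min\{\pi/2,\beta-\sqrt\varepsilon\}$ proves the upper bound. If $\beta\ge\pi/2+C\sqrt\varepsilon$ for a large enough $C$, the coefficient of $e_0$ changes sign within the admissible times. It is continuous in $\tau$, so it vanishes at some admissible time. □

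## D Proof of Theorem 3

**Below the threshold.** Eventually $R\le\sqrt d$. Use Equation 4, and apply Equation 9 with $s=1$, $x=\bar\mu$ and $x+\xi$ drawn from the current task. Every singular value of $W_{\rm w}$ then lies in $[\cos\theta-o(1),e^\varepsilon]$. The same holds for each $J(\mu_c)$.

Theorem 1 bounds the mean errors by $C\varepsilon R\log(2R)=o(\Delta)$. If $\varepsilon R\log R\to0$, Equation 8 gives $\|W_{\rm p}-W_{\rm w}\|=o(1)$, and the pooled mean errors are also $o(\Delta)$. Let $W$ denote either slope.

The Mahalanobis rule selects the old mean nearest to
$$
Z(z)=\bar\mu+W^{-1}(F(z)-\bar m).
$$
This map is $(1+o(1))/\cos\theta$-Lipschitz, and its mean on class $c$ is $\mu_c+o(\Delta)$. Preferring $c'$ to $c$ requires the component of $Z-\mu_c$ toward $\mu_{c'}$ to be at least $\Delta/2$. Gaussian concentration and a union bound give error at most
$$
N\exp\big(-(\cos^2\theta-o(1))\Delta^2/8\big).
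$$
Regularity absorbs the factor $N$.

Linear regression and the Gaussian variance bound give
$$
J(\mu_c)J(\mu_c)^\top\preceq\operatorname{Cov}F(\mu_c+g)\preceq e^{2\varepsilon}I.
$$
Both this covariance and $WW^\top$ therefore lie between $(\cos^2\theta-o(1))I$ and $(1+o(1))I$. This proves the covariance claim.

**Above the threshold.** Take $k$ coordinate groups of size $\lfloor d/k\rfloor$. Choose the $2^k$ old means by placing $\pm\Delta/2$ in the first coordinate of each group, and put a current class at the origin. These configurations are regular.

Since $\varepsilon\log(\lfloor d/k\rfloor/\Delta^2)\to\theta>\pi/2$, Theorem 2 equalizes the two means and covariances in each group. The product of these maps, with the identity on leftover coordinates, lies in $\mathcal F_\varepsilon$. The groups remain independent within each class. All $2^k$ classes therefore have the same mean and covariance. □

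## E Proof of Theorem 4

**One update.** Drop the index $t$, and write $P=P_t$ and $Q=Q_{t-1}$. Translate so that $P$ has mean zero and $F(0)=0$. Put $J=J(0)$ and $r(x)=F(x)-Jx$. Lemma 1 and Jensen's inequality give
$$
|r(x)-r(y)|\le C\varepsilon(|x-y|+1)\log(2+d+|x|+|y|). \tag{13}
$$
Let $\rho=3(K^2d+R^2)$ and $\eta=C\varepsilon\log\rho$. For a unit vector $w$, define the McShane-type extension
$$
\phi(x)=\inf_{|y|\le\rho}\{\langle w,r(y)\rangle+\eta|x-y|\}.
$$
It is $\eta$-Lipschitz and, by Equation 13, lies within $\eta$ of $\langle w,r\rangle$ on the ball of radius $\rho$. Outside the ball, both functions are bounded in absolute value by $C\eta|x|^2/\rho$, because $(\log t)/t$ decreases for $t\ge\rho$.

Under either distribution, the assumptions give $\mathbb E|x|^2\le\rho$ and $\operatorname{Var}|x|^2\le4K^2\rho$. Thus $\|\langle w,r\rangle-\phi\|_{L^2}\le C\eta$. Writing $\operatorname{sd}$ for standard deviation, we obtain
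$$
\operatorname{sd}_P\langle w,r\rangle,\ \operatorname{sd}_Q\langle w,r\rangle\le C\eta K,\qquad
|\mathbb E_Qr-\mathbb E_Pr|\le C\eta R.
$$

The fitted slope satisfies $W-J=\operatorname{Cov}_P(r,x)\operatorname{Cov}_P(x)^{-1}$. Cauchy–Schwarz and non-collapse give $\|W-J\|\le C\eta K^2$. Set $\kappa=C\eta K^2$ with a large enough constant. Then $\|W\|\le e^\kappa$, and the one-step mean error is
$$
|\mathbb E_Qr-\mathbb E_Pr-(W-J)\mathbb E_Qx|\le\kappa R.
$$
Also, $\operatorname{sd}_Q\langle w,F(x)-Wx\rangle\le\kappa K$ and $\operatorname{sd}_Q\langle w,F(x)\rangle\le e^\varepsilon K$. The one-step covariance error is therefore at most $CK^2(\kappa+\kappa^2)$ in operator norm.

**Propagation.** Let $a_t$ and $b_t$ be the accumulated mean and covariance errors. As in Anonymous (2027, Appendix B), the triangle inequality gives
$$
a_t\le e^{\kappa_t}a_{t-1}+\kappa_tR,\qquad
b_t\le e^{2\kappa_t}b_{t-1}+CK^2(\kappa_t+\kappa_t^2).
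$$
Hence $a_t+R\le e^{\kappa_t}(a_{t-1}+R)$ and $b_t+CK^2\le e^{2\kappa_t}(b_{t-1}+CK^2)$. Since $\sum_t\kappa_t\le CK^2\Theta$, part (a) follows.

**Exchange of labels.** Use the flow of Appendix C.2 with parameter $\varepsilon=4/\log d$. Equation 11 gives $\lambda\log d\to1$. Set $F_t=\Psi_{\pi/T}$ and $\varepsilon_t=\lambda\pi/T$, so that $\log d\sum_t\varepsilon_t\to\pi$.

Both $G$ and $\sigma$ preserve $N(0,I)$ and commute with the flow. Every fitted offset is therefore zero, and every fitted slope is diagonal. The curve $\tau\mapsto\Psi_\tau(g)$ is continuous in $L^2$. Each of its coordinates has positive variance, because $\Psi_\tau(g)$ has full support. By compactness of $[0,\pi]$, all diagonal entries of the slopes are positive once $T$ is large enough.

The stored means thus remain $\pm qe_0$ for some $q>0$, with a common diagonal covariance. The recursive classifier always predicts the sign of $x_0$. At time $\pi$, Equation 12 gives
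$$
\mathbb E|x_0(\pi)+x_0(0)|\le CR\sqrt\varepsilon=o(R).
$$
Since $x_0(0)\sim N(\pm R/2,1)$, this prediction is wrong with probability tending to one. The opposite sign rule is correct with probability tending to one. □
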